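# Finite sample size control and many instrument efficiency of a subset test in Gaussian instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a closed form test of one structural parameter in the linear instrumental variables regression model with $N$ observations, $k$ instruments, $m$ regressors and iid normal errors with an unknown covariance matrix. For $m<k\le N-m-4$ and every level up to 10%, its finite sample size is at most the nominal level, whatever the strength of identification. The test rescales the characteristic roots in the subset likelihood ratio statistic and uses a Student critical value.

The test is asymptotically efficient, in a local maximin sense among all size correct tests, under three conditions: $m/(N-k)\to0$, endogeneity stays away from perfect, and the smallest concentration eigenvalue dominates $\sqrt{mkN/(N-k)}$. In this range the conditional subset likelihood ratio test can over-reject or lose all local power. For fixed $m$ the rate condition is sharp: without it, no valid confidence set is bounded with probability tending to one locally uniformly. For fixed $k$, the test remains asymptotically size correct under non-normal homoscedastic errors. We make no efficiency claim when the concentration is bounded.

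## 1 Introduction

In the normal linear instrumental variables (IV) regression model, the test of Anderson and Rubin (1949) has correct size in finite samples, but it is inefficient when the model is over-identified. The conditional likelihood ratio (LR) test of Moreira (2003) restores efficiency, see Andrews et al. (2006). Kleibergen (2015, 2021) carries it over to one structural parameter among several, using a conditioning statistic built from the two smallest roots of the characteristic polynomial.

Both conditional tests are derived for a known covariance matrix. With an estimated one they are justified asymptotically, for a fixed number of instruments. We show that outside this setting the subset LR test can lose either of its two defining properties. With half as many instruments as observations, the rejection frequency of a 5% test can tend to 16.6%. With many weak instruments for a nuisance parameter, its local power can tend to zero although the tested parameter is strongly identified.

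We construct a subset test that has both properties. Under normal errors, and at levels up to 10%, it is size correct in finite samples with an unknown covariance matrix. Under the three conditions in the abstract it is efficient. These conditions cover strong instruments, many weak instruments, a number of instruments proportional to $N$, and a growing number of regressors. We know of no earlier test with both guarantees, even for one endogenous regressor.

The construction rests on an inequality for the limited information maximum likelihood (LIML) estimator. We condition on the smallest root and on a latent first stage. When that first stage exceeds an explicit threshold, the standardized LIML error is more concentrated than a multivariate Student vector. The scale matrix of this vector is a finite sample version of the variance of Bekker (1994). It depends on latent roots, and we prove that these can be replaced by explicitly deflated sample roots. This needs no sample splitting, tuning constant or division of the significance level.

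Kleibergen (2015) observes that subset statistics turn into identification statistics at distant values of the tested parameter, and that this makes optimality hard to define. For a fixed number of regressors we obtain a dichotomy. Provided $N-k\to\infty$ and endogeneity stays away from perfect, our test is efficient whenever any valid confidence set can be bounded with probability tending to one locally uniformly.

Earlier finite sample procedures use projection (Dufour and Taamouti, 2005), sample splitting (Dufour and Jasiak, 2001) or the subset Anderson-Rubin (AR) statistic (Guggenberger et al., 2012; Kleibergen et al., 2023). Bekker and Kleibergen (2003) give bounds for the distribution of the score statistic for the full parameter vector. Guggenberger et al. (2019) and Hoekstra and Windmeijer (2026) propose smaller subset AR critical values, and Londschien and Bühlmann (2024) propose a subset score test. These three papers use a known or consistently estimated covariance matrix. The many instrument tests of Bekker (1994), Hansen et al. (2008), Mikusheva and Sun (2022) and Ayyar et al. (2022) have asymptotic guarantees. Efficiency of LIML with many instruments is studied by Chioda and Jansson (2009) and Anderson et al. (2010).

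Section 2 defines the test and Section 3 proves that it is size correct. Section 4 treats efficiency, Section 5 distant values and Section 6 non-normal errors. Section 7 concludes. Proofs are in the Appendix.

We write $P_A$ for the projection on the columns of $A$, $M_A=I-P_A$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A bar denotes one minus, so $\bar r=1-r$ and $\bar T=I-T$. A scalar added to a matrix is a multiple of the identity. Functions of symmetric matrices act on their eigenvalues. Finally, $A\simeq B$ means $(1-\epsilon)B\le A\le(1+\epsilon)B$ for some $\epsilon\to_p0$. For scalars it means that the ratio tends to one.

## 2 Subset statistics with an unknown covariance matrix

The model is
$$
y=X\beta+W\gamma+\varepsilon,\qquad (X:W)=Z\Pi+V, \tag{1}
$$
where $y$ and $X$ are $N\times1$, $W$ is $N\times(m-1)$ and $Z$ is $N\times k$ of full rank. We test $H_0:\beta=\beta_0$. Throughout, $Y=(y:X:W)$ and
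$$
1\le m<k\le N-m-4,\qquad \nu=N-2m,\qquad d=k-m,\qquad d_+=\max(d,2). \tag{2}
$$
Hence $\nu\ge5$ and $\nu-2>d_+$.

In the *Gaussian model*, $Z$ is fixed and the rows of $(\varepsilon:V)$ are iid $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown. We write $\Sigma_{VV.\varepsilon}=\Sigma_{VV}-\sigma_{V\varepsilon}\sigma_{\varepsilon V}/\sigma_{\varepsilon\varepsilon}$, and $\Omega$ for the covariance matrix of a row of $Y$. Size control needs less than this model.

**Assumption 1.** *$Y$ has full column rank almost surely. For some constant vector $\varrho_0$, the direction $\varepsilon/|\varepsilon|$ is uniform on the sphere and independent of $(Z,\tilde X)$, where $\tilde X=(X:W)-\varepsilon\varrho_0'$.*

The Gaussian model satisfies Assumption 1 with $\varrho_0=\sigma_{V\varepsilon}/\sigma_{\varepsilon\varepsilon}$. The assumption leaves the distribution of $\tilde X$ free. It also covers tests on an included exogenous variable, which then appears in both $X$ and $Z$. Other exogenous variables are partialled out, and $N$ is reduced by their number.

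Let $r_0\le\dots\le r_m$ be the roots of $\det(rY'Y-Y'P_ZY)=0$, with eigenvectors $v_j$ scaled so that the $Yv_j$ are orthonormal. Put $h=h(\beta_0)=(\beta_0,1,0,\dots,0)'$. The LIML estimator $\hat\beta$ solves $h(\hat\beta)'v_0=0$. Define
$$
\ell(\beta_0)=\min_{v\ne0,\ h'v=0}\ \frac{\sum_{j=1}^m(r_j-r_0)(v_j'Y'Yv)^2}{v'Y'Yv}. \tag{3}
$$
With $\mu_j=(N-k)r_j/\bar r_j$, the subset AR and LR statistics are
$$
\mathrm{AR}=(N-k)\frac{r_0+\ell}{\bar r_0-\ell},\qquad \mathrm{LR}=\mathrm{AR}-\mu_0 .
$$
Kleibergen's test compares LR with Moreira's critical value function at $\mu_0+\mu_1-\mathrm{AR}$. Our statistic instead gives each gap $r_j-r_0$ in (3) its own scale.

**Definition 1.** Let $c_\alpha$ be the $1-\alpha$ quantile of $F(1,\nu)$. Put $c=c_\alpha/\nu$ and $a=c/(1+c)$.

1. Let $\kappa$ be the larger solution of
$$
\big((\nu-2)\kappa-d_+\big)(\kappa-r_0)=2r_0\bar\kappa. \tag{4}
$$
2. Put $r_+=(\sqrt{\kappa\bar a}+\sqrt{a\bar\kappa})^2$ if $\kappa+a<1$, and $r_+=1$ otherwise. If $r_1\le r_+$, set $\mathrm{SLR}(\beta_0)=0$.
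3. If $r_1>r_+$, define the deflated root $\hat t(r)$, the scale $S(t)$ and the weights $\omega_j$ by
$$
\hat t(r)=\frac{r+\kappa-a+\sqrt{(r+\kappa-a)^2-4\bar a\kappa r}}{2\bar a},\qquad
S(t)=\bar r_0+\frac{\kappa\bar t}{t-\kappa},\qquad
\omega_j=\frac{\nu(r_j-r_0)}{S(\hat t(r_j))}.
$$
The Studentized subset LR statistic $\mathrm{SLR}(\beta_0)$ is (3) with $r_j-r_0$ replaced by $\omega_j$.

The SLR test rejects when $\mathrm{SLR}(\beta_0)>c_\alpha$.

For $0<r_0<1$, the sign changes in (4) show that $\max\{r_0,d_+/(\nu-2)\}<\kappa<1$. The weights $\omega_j$ increase with $j$.

The test can be inverted explicitly. If $r_1\le r_+$, the confidence set is the real line. The same holds if $\omega_1\le c_\alpha$, since every hyperplane meets the span of $v_0$ and $v_1$ nontrivially. Otherwise, writing $v=\sum x_jv_j$ and applying the Cauchy-Schwarz inequality shows that the set is given by a quadratic inequality in $\beta_0$:
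$$
(h'v_0)^2\le c_\alpha\sum_{j=1}^m\frac{(h'v_j)^2}{\omega_j-c_\alpha}. \tag{5}
$$
The same roots and weights serve for all structural parameters.

## 3 Studentized subset LR statistic

We establish size control in three steps.

1. We derive the distribution of the data given $\tilde X$ and the smallest root $r_0$.
2. We bound it by a Student distribution whose scale depends on $m$ latent roots.
3. We replace the latent roots by the deflated sample roots.

### 3.1 Conditional distribution given the smallest root

Under $H_0$, the statistic depends on $Y$ only through the spans of $(\varepsilon:\tilde X)$ and $(\varepsilon:\tilde W)$, where $\tilde W$ consists of the last $m-1$ columns of $\tilde X$. We may therefore replace $\varepsilon$ by $u\sim N(0,I_N)$. In this section all probabilities are conditional on $(Z,\tilde X)$.

Let $U$ be an orthonormal basis of the span of $\tilde X$ such that $U'P_ZU=T=\mathrm{diag}(t_1,\dots,t_m)$, with $t_1\le\dots\le t_m$. The $t_j$ are the latent roots.

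**Theorem 1.** *Suppose that $H_0$ and Assumption 1 hold and that $0<t_j<1$ for all $j$. Let $\zeta=U'u$ and $s=u'M_Uu$. Then $s=\psi'\psi+\eta_1+\eta_2$, where $\zeta,\psi\sim N(0,I_m)$, $\eta_1\sim\chi^2(d)$ and $\eta_2\sim\chi^2(\nu-d)$ are independent, and:*

**a.** *Almost surely, $r_0$ is the unique solution in $(0,t_1)$ of*
$$
\eta_1/r-\eta_2/\bar r=\psi'(T-r)^{-1}\psi. \tag{6}
$$

**b.** *Let $D=T-r_0$, $\xi=(T\bar TD^{-1})^{1/2}\psi$ and $A=(\xi/\sqrt s:D^{1/2})$. In the orthonormal basis $(M_Uu/\sqrt s:U)$ of the span of $Y$, the quadratic form $P_Z-r_0$ has matrix $A'A$. The roots $r_1,\dots,r_m$ are the eigenvalues of $\hat T=T+\xi\xi'/s$.*

**c.** *Given $r_0$, the pair $(\xi,s)$ is independent of $\zeta$. On $s>\xi'\bar T^{-1}\xi$, its density is proportional to*
$$
e^{-s/2}\,(s+\xi'T^{-1}\xi)^{\frac d2-1}\,(s-\xi'\bar T^{-1}\xi)^{\frac{\nu-d}2-1}\,(s+\xi'D^{-1}\xi). \tag{7}
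$$

**Proof.** See the Appendix. ■

Changes of variables of this kind are familiar for rank one perturbations of random matrices, see Forrester and Rains (2005).

### 3.2 Student bound with latent conditioning statistics

Put $K(t)=(t-\kappa)/(t\bar t)=\bar\kappa/\bar t-\kappa/t$, which is increasing. Write $K=K(T)$ and $s_0=s-\xi'K\xi$.

**Theorem 2.** *Under the conditions of Theorem 1, fix a value of $r_0$ for which $t_1>\kappa$. Let $\xi^*\sim N(0,K^{-1})$, $\zeta^*\sim N(0,I_m)$ and $s^*\sim\chi^2(\nu)$ be independent. Then $s_0>0$, and every closed convex set $\mathcal C=-\mathcal C$ in $\mathbb R^{2m}$ satisfies*
$$
\Pr\big[(\xi,\zeta)/\sqrt{s_0}\in\mathcal C\ \big|\ r_0\big]\ \ge\ \Pr\big[(\xi^*,\zeta^*)/\sqrt{s^*}\in\mathcal C\big].
$$

**Proof.** See the Appendix. ■

By Theorem 1b, the LIML residual $Yv_0$ is proportional to $u-U\theta$, where
$$
\theta=\zeta+D^{-1/2}\xi. \tag{8}
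$$
So $\theta$ is the LIML error in standardized coordinates. Theorem 2 compares it with a Student vector with scale matrix
$$
I+T\bar T(T-r_0)^{-1}(T-\kappa)^{-1}=D^{-1}S(T).
$$
Replacing $r_0$ and $\kappa$ by $k/N$ gives Bekker's variance in these coordinates.

### 3.3 Conditioning statistics under $H_0$

The latent roots depend on $\gamma$ and $\varrho_0$, which $H_0$ does not specify. The sample roots overstate them, because $\hat T=T+\xi\xi'/s$. When $\xi_j^2K(t_j)/s_0$ is at its critical value $c$ and the other elements of $\xi$ vanish, the overstatement is $a/K(t_j)$. Definition 1 removes exactly this amount. Indeed,
$$
t+\frac a{K(t)}=\kappa\bar a+a\bar\kappa+\bar a(t-\kappa)+\frac{a\kappa\bar\kappa}{t-\kappa}. \tag{9}
$$
If $\kappa+a<1$, this function increases from $r_+$ at $t_+=\kappa+\sqrt{c\kappa\bar\kappa}$ to one at $t=1$. Its inverse is $\hat t$.

The next theorem shows that this one dimensional correction suffices for every $m$.

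**Theorem 3.** *Suppose that (2), $H_0$ and Assumption 1 hold and that $(\nu-2)c\ge7/3$, which is the case for every $\alpha\le0.10$. Then*
$$
\Pr\big[\mathrm{SLR}(\beta_0)>c_\alpha\ \big|\ Z,\tilde X\big]\le\alpha .
$$
*In particular, in the Gaussian model the rejection probability is at most $\alpha$ for all $\gamma$, $\Pi$ and $\Sigma$.*

**Proof.** See the Appendix. ■

Giving each variance component its own critical value, as (5) does, parallels the solution of Banerjee (1961) to the Behrens-Fisher problem.

## 4 Efficiency with many instruments and regressors

We now consider sequences of Gaussian models in which $k$, $m$, $Z$ and all parameters may depend on $N$. Let $C=\Pi'Z'Z\Pi$. Let $\lambda$ be the smallest eigenvalue of the concentration matrix $\Sigma_{VV.\varepsilon}^{-1}C$, and put $k^*=kN/(N-k)$. The level $\alpha$ is fixed and $z$ is the $1-\alpha/2$ standard normal quantile.

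**Assumption 2.** *In the Gaussian model, (i) $m/(N-k)\to0$, (ii) $\lambda/\sqrt{mk^*}\to\infty$, and (iii) $\sigma_{\varepsilon V}\Sigma_{VV.\varepsilon}^{-1}\sigma_{V\varepsilon}/\sigma_{\varepsilon\varepsilon}$ is bounded.*

Part (iii) keeps the multiple correlation between $\varepsilon$ and $V$ away from one. The concentration eigenvalues may diverge at different rates, and $k/N$ may tend to one. The conventional variance and Bekker's variance are
$$
\sigma_0^2=\sigma_{\varepsilon\varepsilon}[C^{-1}]_{11},\qquad
\sigma_N^2=\sigma_{\varepsilon\varepsilon}\big[C^{-1}+k^*C^{-1}\Sigma_{VV.\varepsilon}C^{-1}\big]_{11}.
$$

**Theorem 4.** *Under Assumption 2, $(\hat\beta-\beta)/\sigma_N\to_dN(0,1)$. With probability tending to one, the SLR confidence set is an interval with endpoints $\hat\beta\pm z\sigma_N+o_p(\sigma_N)$. If $(\beta-\beta_0)/\sigma_N\to\delta$, the power of the SLR test tends to $\mathcal P(\delta)=\Pr[\,|N(\delta,1)|>z\,]$.*

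**Proof.** See the Appendix. ■

For fixed $m$, the normal limit goes back to Bekker (1994), see also Hansen et al. (2008). The point of Theorem 4 is that the finite sample guarantee costs nothing to first order.

We measure optimality by average power against two opposite alternatives, as in Andrews et al. (2006). We do not require the competing test to be invariant or similar.

**Theorem 5.** *Take a sequence that satisfies Assumption 2 and $H_0$, and let $\delta>0$. Let $\phi_N$ be any tests whose size in the Gaussian model is at most $\alpha+o(1)$. Then there are two sequences of Gaussian models, indexed by $\pm$, such that:*

**a.** *They have the same instruments, satisfy Assumption 2, and have $\Omega^\pm\simeq\Omega$ and $\sigma_N^\pm\simeq\sigma_N$. The ratios of their concentration eigenvalues to the original ones tend to one.*

**b.** *$(\beta^\pm-\beta_0)/\sigma_N\to\pm\delta$.*

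**c.** *$\limsup\frac12(E^+\phi_N+E^-\phi_N)\le\mathcal P(\delta)$.*

**Proof.** See the Appendix. ■

By Theorem 4, the SLR test has limiting power $\mathcal P(\delta)$ along all sequences with properties a and b. It is therefore locally asymptotically maximin. Chioda and Jansson (2009) obtain a related bound for invariant procedures with $m=1$.

The conditional subset LR test behaves differently in this range.

**Theorem 6.** *Under Assumption 2 and $\beta-\beta_0=O(\sigma_N)$, we have $\mathrm{LR}\simeq(\hat\beta-\beta_0)^2/\sigma_0^2$. The conditional critical value of Kleibergen's test is $z^2(1+k/\lambda)(1+o_p(1))$.*

**Proof.** See the Appendix. ■

That test thus acts as a Wald test with variance $(1+k/\lambda)\sigma_0^2$, whereas the correct variance is $\sigma_N^2$. The error can go in either direction.

1. **Over-rejection.** Let $m$ be fixed, let $k/N\to\rho\in(0,1)$, and let all concentration eigenvalues equal $N^{3/4}$. The null rejection frequency tends to $\Pr[\chi^2(1)>\bar\rho z^2]$. For a 5% test this is 16.6% at $\rho=1/2$, and it approaches one as $\rho\to1$. Ayyar et al. (2022) find over-rejection of this kind for $m=1$.
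2. **Loss of local power.** Let $m=2$, $k\simeq\sqrt N$, $\Sigma_{VV.\varepsilon}=I$ and $C=\mathrm{diag}(N,k^{3/4})$. Then $\sigma_N\simeq\sigma_0$ and $k/\lambda\to\infty$. The power against every $\delta$ tends to zero, while that of the SLR test tends to $\mathcal P(\delta)$.

## 5 Distant values and bounded confidence sets

Let $\iota=(1,0,\dots,0)'$, so that $h(\beta_0)/\beta_0\to\iota$ as $|\beta_0|\to\infty$. The set (5) is bounded exactly when its defining inequality fails at $h=\iota$. This condition does not involve the tested parameter. The SLR confidence sets for the different structural parameters are therefore all bounded or all unbounded, as follows for the subset AR and LR tests from Theorem 12 of Kleibergen (2015).

The weakest direction limits every other procedure too.

**Theorem 7.** *Take a sequence of Gaussian models with $m$ fixed, $k$ fixed or diverging, and $\lambda=O(\sqrt{k^*})$. Consider confidence sets for $\beta$ whose coverage is at least $1-\alpha$ throughout the Gaussian model. Then $\Pi$ can be replaced by a sequence $\Pi^*$, with $\Pi^{*\prime}Z'Z\Pi^*\simeq C$, along which the probability of an unbounded set stays away from zero.*

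**Proof.** See the Appendix. ■

The proof combines the argument of Gleser and Hwang (1987) and Dufour (1997) with an information bound. For one endogenous regressor, Mikusheva and Sun (2022) establish the corresponding $\sqrt k$ threshold for consistent testing. Applying Theorem 7 along subsequences gives the dichotomy announced in the introduction.

**Corollary 1.** *Let $m$ be fixed, let $k$ be fixed or diverging, and let Assumptions 2(i) and 2(iii) hold. Suppose that some valid confidence set is bounded with probability tending to one along all sequences $\Pi^*$ with $\Pi^{*\prime}Z'Z\Pi^*\simeq C$. Then Assumption 2(ii) holds, so the SLR test is efficient in the sense of Theorems 4 and 5.*

## 6 Non-normal errors

With a fixed number of instruments, normality is not needed for asymptotic size control.

**Theorem 8.** *Let $k$ and $m$ be fixed, let $Z$ be non-random, let $\alpha\le0.10$ and let $H_0$ hold. The sequences $\gamma$, $\Pi$ and $\Sigma>0$ are arbitrary. Put $\mathcal U=(\varepsilon:V)\Sigma^{-1/2}$. Suppose that $(Z'Z)^{-1/2}Z'\mathcal U$ converges in distribution to a matrix of independent standard normals and that $\mathcal U'M_Z\mathcal U/N\to_pI$. Then $\limsup\Pr[\mathrm{SLR}(\beta_0)>c_\alpha]\le\alpha$.*

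**Proof.** See the Appendix. ■

## 7 Conclusions

In the Gaussian IV model with an unknown covariance matrix, finite sample size control of a subset test is compatible with first order efficiency under Assumption 2. One eigenvalue decomposition gives the confidence sets for all structural parameters.

The results concern one restriction at a time, levels up to 10% and homoscedastic structural errors. There is also a price when identification is very weak, because the SLR test does not converge to Moreira's test when the concentration is bounded. For example, with large $N$, $k-m=2$, $\mu_0=2$ and $\alpha=0.05$, it can reject only if $\mu_1>15.7$. The corresponding threshold for the conditional subset LR test is $7.8$. We leave open whether a closed form test can close this gap and keep the guarantee of Theorem 3.

## Appendix

We use three published results.

- **Gaussian correlation inequality** (Royen, 2014). Under a centered Gaussian law, the probability of the intersection of two origin symmetric convex sets is at least the product of their probabilities.
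- **Unimodality** (Yamazato, 1978). Every self-decomposable law on the real line is unimodal. This class contains all linear combinations of independent $\chi^2$ variables.
- **Gaussian matrices** (Davidson and Szarek, 2001). If $\mathcal E$ is $n\times m$ standard normal with $n\ge m$, then $\|\mathcal E'\mathcal E-n\|=O_p(\sqrt{mn})$.

The first lemma is a Student version of an inequality of Székely and Bakirov (2003), and its proof adapts their method.

**Lemma 1.** *Let $\nu\ge5$ and $(\nu-2)c\ge7/3$. Let $Q$ be a nonnegative quadratic form in a centered normal vector, with $EQ=1$, independent of $s^*\sim\chi^2(\nu)$. Then $\Pr[Q>cs^*]\le\alpha$.*

**Proof.** Write $Q=\sum l_iz_i^2$, with independent standard normal $z_i$ and positive weights that sum to one. Let $\Psi(l)=\Pr[Q>cs^*]$. With one weight, $\Psi=\alpha$. We show that merging weights does not decrease $\Psi$.

Let $p$ be the density of $cs^*$. It has a bounded continuous derivative on $\mathbb R$ and satisfies
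$$
x\,\big(p(x)+2cp'(x)\big)=(\nu-2)c\,p(x). \tag{10}
$$
Let $R,R_1,R_2$ be independent $\chi^2(2)$ variables. For a bounded function $g$, with bounded derivative in the second identity,
$$
E[z_i^2g(Q)]=Eg(Q+l_iR),\qquad Eg(x+lR)-g(x)=2l\,Eg'(x+lR). \tag{11}
$$
With $Q^*=Q+l_1R_1+l_2R_2$, these identities give
$$
\partial\Psi/\partial l_1-\partial\Psi/\partial l_2=2(l_1-l_2)f'(0),\qquad f(x)=Ep(Q^*+x).
$$

The function $f$ is the density of $cs^*-Q^*$, so it is unimodal. Let $x_0$ be a mode. Let $l_i^*$ be the weights of $Q^*$ as a sum of $\chi^2(1)$ variables, and put $f_i=Ef(x_0+l_i^*R)\le f(x_0)$. Evaluate (10) at $Q^*+x_0$ and take expectations. By (11) and $f'(x_0)=0$,
$$
(\nu-2)c\,f(x_0)=x_0f(x_0)+\sum_i\big[l_i^*f_i+c(f_i-f(x_0))\big]\le(x_0+EQ^*)f(x_0).
$$

Suppose there are at least three weights, and let $l_1\ge l_2$ be the two smallest. Then $EQ^*=1+2(l_1+l_2)\le7/3$, so $x_0\ge0$ and $f'(0)\ge0$. This remains true while we move weight from $l_2$ to $l_1$. We can therefore reduce to two weights, $(1\pm\delta)/2$.

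In that case, polar coordinates give $Q=R(1+\delta\cos\phi)/2$ with $\phi$ uniform. Put $G(w)=\Pr[Rw>cs^*]=(1+c/w)^{-\nu/2}$. For $0<x<1$,
$$
\log\frac{G'((1+x)/2)}{G'((1-x)/2)}=(\nu-2)\operatorname{artanh}x-(\nu+2)\operatorname{artanh}\frac x{1+2c}\ge0,
$$
because artanh is convex on $[0,1)$ and $(\nu-2)(1+2c)\ge\nu+2$. So $G((1+x)/2)+G((1-x)/2)$ increases with $|x|$, and $\Psi$ is largest at $\delta=1$. ■

**Lemma 2.** *Under the conditions of Theorem 1, if $\kappa+a<1$ and $t_1\le t_+$, then $\Pr[r_1>r_+\mid r_0]\le\alpha$.*

**Proof.** We use that $a$ is the $1-\alpha$ quantile of the $\mathrm{Beta}(1/2,\nu/2)$ distribution.

By Theorem 1b, $r_1\le x=t_1+\xi_1^2/s$. Condition also on $\xi_j/\sqrt s$ for $j\ge2$. By (7), the density of $x$ is proportional to
$$
(x-t_1)^{-1/2}(x+b_1)^{\frac d2-1}(\bar x-b_2)_+^{\frac{\nu-d}2-1}(x-r_0+b_3),
$$
for constants $b_i\ge0$. For $x\ge\kappa$, the logarithmic derivative of the product of the last three factors is at most
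$$
\frac{d_+/2-1}x-\frac{(\nu-d_+)/2-1}{\bar x}+\frac1{x-r_0}
=\frac{d_+/2-(\nu/2-1)x+r_0\bar x/(x-r_0)}{x\bar x}\le-\Big(\frac\nu2-1\Big)K(x).
$$
The last step uses (4) and the fact that $\bar x/(x-r_0)$ decreases.

The function $\varphi(x)=x^\kappa\bar x^{\bar\kappa}$ is concave and has $\varphi'/\varphi=-K$. By the likelihood ratio ordering, it suffices to bound $\Pr[x>r_+]$ under the density proportional to
$$
(x-t_1)^{-1/2}\varphi(x)^{\nu/2-1}\quad\text{on }(\max(t_1,\kappa),1).
$$

*Case $\kappa<t_1\le t_+$.* Since $r_+-t_+=a/K(t_+)$, concavity gives $\varphi(r_+)\le\bar a\varphi(t_+)\le\bar a\varphi(t_1)$. Choose $x_1\in(t_1,r_+]$ with $\varphi(x_1)=\bar a\varphi(t_1)$, and put $w=a(x-t_1)/(x_1-t_1)$.

By concavity, $\varphi(x)/\varphi(t_1)$ is at least $1-w$ for $w\le a$ and at most $1-w$ for $w\ge a$. Hence $\Pr[w>a]$ is at most its value under the density proportional to $w^{-1/2}(1-w)^{\nu/2-1}$. That value is $\alpha$.

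*Case $t_1\le\kappa$.* Write $x=\sin^2\phi$ and $\kappa=\sin^2\phi_0$. The density of $\phi$ is proportional to $\sqrt{x/(x-t_1)}\,\cos\phi\ \varphi(x)^{\nu/2-1}$. Its logarithmic derivative is at most
$$
-\tan\phi-(\nu-2)\frac{\sin(\phi-\phi_0)\sin(\phi+\phi_0)}{\sin\phi\cos\phi}\le-(\nu-1)\tan(\phi-\phi_0),
$$
because $2\sin(\phi+\phi_0)\cos(\phi-\phi_0)=\sin2\phi+\sin2\phi_0\ge\sin2\phi$.

So $\phi-\phi_0$ is stochastically smaller than an angle with density proportional to $\cos^{\nu-1}$ on $(0,\pi/2)$. The squared sine of such an angle is $\mathrm{Beta}(1/2,\nu/2)$. Since $r_+=\sin^2(\phi_0+\arcsin\sqrt a)$, the bound follows. ■

**Proof of Theorem 1.** The matrix $U_1=(P_ZU-UT)(T\bar T)^{-1/2}$ has orthonormal columns that are orthogonal to $U$. It satisfies $U'P_ZU_1=(T\bar T)^{1/2}$ and $U_1'P_ZU_1=\bar T$.

The span of $(U:U_1)$ is invariant under $P_Z$. Its orthogonal complement consists of $d$ dimensions on which $P_Z=1$ and $\nu-d$ dimensions on which $P_Z=0$. Let $\eta_1,\eta_2$ be the squared lengths of $u$ in these two spaces, and let $\psi=U_1'u$. Then
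$$
U'P_ZM_Uu=(T\bar T)^{1/2}\psi,\qquad u'M_UP_ZM_Uu=\psi'\bar T\psi+\eta_1 .
$$

On $(0,t_1)$, the left side of (6) decreases from infinity and the right side increases to infinity. So (6) has a unique solution $r$. Since $T\bar T-(\bar T-r)(T-r)=r\bar r$, equation (6) is equivalent to
$$
u'M_U(P_Z-r)M_Uu=\psi'T\bar T(T-r)^{-1}\psi .
$$
The matrix of $P_Z-r$ is thus $A'A$, which is singular and positive semidefinite. So $r=r_0$, and the other roots are the eigenvalues of $r_0+AA'=\hat T$. This proves a and b.

For c, solve (6) and $s=\psi'\psi+\eta_1+\eta_2$ to obtain
$$
\eta_1=r_0(s-\psi'\psi)+r_0\bar r_0\,\psi'D^{-1}\psi=r_0(s+\xi'T^{-1}\xi),\qquad
\eta_2=\bar r_0(s-\xi'\bar T^{-1}\xi).
$$
At fixed $\psi$, the Jacobian of $(r_0,s)\mapsto(\eta_1,\eta_2)$ is
$$
\frac{\partial\eta_1}{\partial r_0}=s+\psi'\big[r_0\bar r_0+(1-2r_0)D-D^2\big]D^{-2}\psi=s+\xi'D^{-1}\xi,
$$
because the bracket equals $T\bar T$. At fixed $r_0$, the map from $\psi$ to $\xi$ is linear. Substitution in the joint density, which is proportional to $e^{-s/2}\eta_1^{d/2-1}\eta_2^{(\nu-d)/2-1}$, gives (7). ■

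**Proof of Theorem 2.** Put $q=\xi'(T\bar T)^{-1}\xi/s_0$ and $q_1=\xi'(K+D^{-1})\xi/s_0$. The three brackets in (7) equal $s_0(1+\bar\kappa q)$, $s_0(1-\kappa q)$ and $s_0(1+q_1)$. Positivity of the second bracket means that $s_0>\kappa\,\xi'(T\bar T)^{-1}\xi\ge0$.

Relative to the law of $(\xi^*,\zeta^*,s^*)$, the vector $(\xi,\zeta,s_0)$ therefore has density proportional to
$$
w=(1+\bar\kappa q)^{\frac d2-1}(1-\kappa q)_+^{\frac{\nu-d}2-1}(1+q_1).
$$
Let $n_1=d_+/2-1\ge0$ and $n_2=(\nu-d_+)/2-1>0$. Put $q_2=(n_2\kappa-n_1\bar\kappa)q-q_1$. Then
$$
w=\big[(1+\bar\kappa q)e^{-\bar\kappa q}\big]^{n_1}\big[(1-\kappa q)_+e^{\kappa q}\big]^{n_2}\Big[\frac{(1-\kappa q)_+}{1+\bar\kappa q}\Big]^{\frac{d_+-d}2}\big[(1+q_1)e^{-q_1}\big]\,e^{-q_2}.
$$
By (4) and $t_1>\kappa$,
$$
n_2\kappa-n_1\bar\kappa=\bar\kappa+\frac{r_0\bar\kappa}{\kappa-r_0}\ \ge\ \bar\kappa+r_0\bar TD^{-1}=T\bar T(K+D^{-1}).
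$$
So $q_2$, like $q$ and $q_1$, is a nonnegative quadratic form in $\xi/\sqrt{s_0}$.

Each of the five factors of $w$ lies in $[0,1]$ and is a nonincreasing function of one of these forms. Write each factor as an integral of the indicators of its upper level sets. This shows that $w$ is a mixture of indicators of symmetric convex sets in $\xi/\sqrt{s_0}$.

Let $E^*$ denote expectation under the comparison law. The Gaussian correlation inequality gives
$$
E^*[1_{\mathcal C}\,w\mid s^*]\ge E^*[1_{\mathcal C}\mid s^*]\,E^*[w\mid s^*].
$$
Both factors on the right are nondecreasing in $s^*$, so their covariance is nonnegative. Hence $E^*[1_{\mathcal C}w]/E^*w\ge E^*1_{\mathcal C}$. ■

**Proof of Theorem 3.** We first check the condition on $\alpha$. For $\alpha\le0.10$ we have $c_\alpha>2.70$, so $(\nu-2)c>7/3$ when $\nu\ge15$. For $5\le\nu\le14$, the tabulated Student quantiles give $(\nu-2)c>2.43$.

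Assume for now that $0<t_j<1$ for all $j$, and condition on $r_0$. If $\kappa+a\ge1$, the test does not reject. If $t_1\le t_+$, Lemma 2 applies. So let $t_1>t_+$. Write $\hat S(r)=S(\hat t(r))$ and work on the event $r_1>r_+$.

*Step 1. Removing the nuisance parameter.* We adapt an argument of Guggenberger et al. (2012). Suppose $Yv$ has coordinates $x$ in the basis of Theorem 1b. The singular value decomposition of $A$ gives
$$
\sum_{j\ge1}\omega_j(v_j'Y'Yv)^2=\nu\,(Ax)'\hat S(\hat T)^{-1}(Ax).
$$
Choose $g\ne0$ so that the span of $\tilde W$ is $\{Uw:g'w=0\}$, and put $p=D^{-1/2}g$.

Every $Yv=u+Uw$ with $g'w=0$ satisfies $h'v=0$. It has $v'Y'Yv\ge s$ and $Ax=\xi+D^{1/2}(\zeta+w)$. As $w$ varies, $Ax$ runs through the hyperplane $p'Ax=p'\xi+g'\zeta$. Minimizing over that hyperplane yields
$$
\mathrm{SLR}(\beta_0)\le\frac{\nu\,(p'\xi+g'\zeta)^2}{s\ p'\hat S(\hat T)p}. \tag{12}
$$

*Step 2. Bounding the estimated scale.* Let $\mathcal W$ be the semicircle law with mean $\kappa\bar a+a\bar\kappa$ and variance $a\bar a\kappa\bar\kappa$. The right end of its support is $r_+$. For $r>r_+$, its Stieltjes transform $G(r)=\int(r-x)^{-1}\mathcal W(dx)$ is the smaller solution of
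$$
r=\kappa\bar a+a\bar\kappa+1/G+a\bar a\kappa\bar\kappa\,G .
$$
Comparison with (9) shows that $1/(\hat t(r)-\kappa)=\bar aG(r)$. Since $S(t)=\bar r_0-\kappa+\kappa\bar\kappa/(t-\kappa)$,
$$
\hat S(r)=\bar r_0-\kappa+\bar a\kappa\bar\kappa\int\frac{\mathcal W(dx)}{r-x}.
$$

Let $T^*=T+aK^{-1}$. Its eigenvalues exceed $r_+$, and $\hat S(T^*)=S(T)$. For $x\le r_+$, put $p_x=(T^*-x)^{-1}p$. As $\hat T-x$ is positive definite,
$$
p'(\hat T-x)^{-1}p\ \ge\ 2p'p_x-p_x'(\hat T-x)p_x=p'(T^*-x)^{-1}p-p_x'(\hat T-T^*)p_x .
$$
Define $J=\bar a\kappa\bar\kappa\int p_xp_x'\,\mathcal W(dx)\ge0$. This matrix is non-random given $r_0$. Integrating the inequality and using $\hat T-T^*=\xi\xi'/s-aK^{-1}$ gives
$$
s\ p'\hat S(\hat T)p\ \ge\ s\,\big[p'S(T)p+a\operatorname{tr}(JK^{-1})\big]-\xi'J\xi .
$$
Call the bracket $L$. We have $s=s_0+\xi'K\xi$ and $\xi'J\xi\le\operatorname{tr}(JK^{-1})\,\xi'K\xi$. Therefore
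$$
s\ p'\hat S(\hat T)p\ \ge\ s_0L-\bar a\,\xi'J\xi. \tag{13}
$$

*Step 3. Applying the Student bound.* Since $c\bar a=a$, (12) and (13) show that rejection implies
$$
Q(\xi,\zeta):=(p'\xi+g'\zeta)^2+a\,\xi'J\xi>c\,s_0L .
$$
The set $\{Q\le cL\}$ is closed, symmetric and convex. Because $K^{-1}+D=S(T)$, we have $EQ(\xi^*,\zeta^*)=L$. Theorem 2 and Lemma 1 now give
$$
\Pr[\mathrm{SLR}(\beta_0)>c_\alpha\mid r_0]\le\Pr[Q(\xi^*,\zeta^*)/L>cs^*]\le\alpha .
$$

*Step 4. Latent roots equal to zero or one.* The matrices $\tilde X$ with all $t_j\in(0,1)$ are dense, because $k\ge m$ and $N-k\ge m$. The roots, $\kappa$ and $r_+$ are continuous in $Y$, and SLR is continuous on $\{r_1>r_+\}$. The rejection region is thus open. By Fatou's lemma its probability is lower semicontinuous in $\tilde X$, so the bound extends to every $\tilde X$ of full rank. ■

**Proof of Theorem 4.** Choose $B$ so that $B'\Sigma_{VV.\varepsilon}B=I$ and $B'CB=\Lambda$ is diagonal, with first entry $\lambda$. Let $b'$ be the first row of $B$. Put
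$$
\sigma=\sqrt{\sigma_{\varepsilon\varepsilon}},\quad u=\varepsilon/\sigma,\quad X_1=\tilde XB,\quad \varrho=B'\sigma_{V\varepsilon}/\sigma,\quad \Gamma=\Lambda+k^*,\quad \tau^2=b'\Gamma\Lambda^{-2}b .
$$
Then $\sigma_N=\sigma\tau$ and $|\varrho|$ is bounded. Also $X_1=Z\Pi B+\mathcal E$, with $\mathcal E$ standard normal and independent of $u$. Let
$$
\rho=\frac kN,\qquad \varsigma=\sqrt{\frac{m\rho\bar\rho}N},\qquad \Delta=t_1-\rho,\qquad
\upsilon(x)=1+\frac{x\bar x}{(x-\rho)^2}=\frac{\bar\rho}{x-\rho}+\frac{\rho\bar x}{(x-\rho)^2}.
$$
Since $m/N\le2\rho\bar\rho$, we have $m/N=O(\varsigma)$ and $\varsigma=O(\rho\bar\rho)$. Both $\upsilon(x)$ and $(x-\rho)\upsilon(x)$ decrease on $(\rho,1]$.

*Step 1. The latent first stage.* Let $G=X_1'(P_Z-\rho)X_1/\bar\rho$. For an $m\times m$ standard normal matrix $\mathcal N$,
$$
G-\Lambda=\Lambda^{1/2}\mathcal N+\mathcal N'\Lambda^{1/2}+(\mathcal E'P_Z\mathcal E-k)-\frac k{N-k}\big(\mathcal E'M_Z\mathcal E-(N-k)\big).
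$$
Thus $\|\Gamma^{-1/2}(G-\Lambda)\Gamma^{-1/2}\|=O_p(\sqrt{m/(\lambda+k^*)})$. By Assumption 2(ii), this remains $o_p(1)$ after multiplication by $\|\Gamma\Lambda^{-1}\|=1+k^*/\lambda$. Hence
$$
G\simeq\Lambda,\qquad \|\Gamma^{1/2}\Lambda^{-1}G\Gamma^{-1/2}-I\|\to_p0. \tag{14}
$$
In the same way, $X_1'P_ZX_1\simeq\Lambda+k$ and $X_1'M_ZX_1\simeq(N-k)I$. These imply $X_1'X_1\simeq\Lambda+N$ and $X_1'(P_Z-\rho)^2X_1\simeq\bar\rho^2\Gamma$.

Write $U=X_1R$ and $g=R'b$. Then $\|R\|^2=O_p(1/N)$, and (14) gives
$$
g'\upsilon(T)g=\bar\rho^{-2}\,b'G^{-1}X_1'(P_Z-\rho)^2X_1G^{-1}b\simeq\tau^2 .
$$
The Rayleigh characterization of $t_1$ gives
$$
\Delta\simeq\frac{\bar\rho\lambda}{\lambda+N},\qquad \bar t_1\simeq\frac{N-k}{\lambda+N}. \tag{15}
$$
Consequently,
$$
\frac\varsigma\Delta\simeq\sqrt{mk^*}\Big(\frac1N+\frac1\lambda\Big)\to0,\qquad
\frac{m\,\upsilon(t_1)}N\le\frac m{N\Delta}+\frac{\varsigma^2}{\Delta^2}\to_p0. \tag{16}
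$$

*Step 2. Roots and weights.* The Beta variable $r^\circ=\eta_1/(\eta_1+\eta_2)$ equals $\rho+O_p(\varsigma)$. By (6),
$$
0\le r^\circ-r_0=\frac{r_0\bar r_0\,\psi'D^{-1}\psi}{\eta_1+\eta_2}\le\big[r^\circ(1-r^\circ)+r^\circ-r_0\big]\,O_p\Big(\frac m{N\Delta}\Big).
$$
So $r^\circ-r_0=O_p(\varsigma^2/\Delta)$ and $r_0=\rho+O_p(\varsigma)$.

By (4), $\kappa$ exceeds $\max\{r_0,d_+/(\nu-2)\}$ by at most $\sqrt{2r_0\bar r_0/(\nu-2)}$. Since $a=O(1/N)$, each of $\kappa$, $t_+$ and $r_+$ equals $\rho+O_p(\varsigma)$. In particular, $r_1\ge t_1>r_+$ with probability tending to one.

For $j\ge1$, the deflated roots $\hat t_j=\hat t(r_j)$ satisfy
$$
0\le r_j-\hat t_j=\frac a{K(\hat t_j)}\le r_+-t_+,\qquad
\bar r_j=(1-\hat t_j)\Big(1-\frac{a\hat t_j}{\hat t_j-\kappa}\Big).
$$
So $\hat t_j-\kappa\simeq r_j-\rho$ and $1-\hat t_j\simeq\bar r_j$. Moreover, $|\kappa-\rho|\,\bar r_j/(r_j-\rho)=o_p(\bar\rho)$. All of these hold uniformly in $j$, so
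$$
\omega_j-c_\alpha\simeq N/\upsilon(r_j)\quad\text{uniformly in }j\ge1. \tag{17}
$$

*Step 3. The LIML estimator.* Up to sign,
$$
Yv_0=\frac{u-U\theta}{\sqrt{s+\xi'D^{-1}\xi}}.
$$
Here $s\simeq N$ and $|\theta|^2+\xi'D^{-1}\xi=O_p(m\upsilon(t_1))=o_p(N)$.

Take $h=h(\beta)$. The functional $Yv\mapsto h'v$ maps $u$ to $0$ and $U$ to $g'$. The functional $Yv\mapsto\iota'v$ maps $u$ to $1/\sigma$ and $U$ to $-\varrho'R/\sigma$. Therefore
$$
h'v_0\simeq-\frac{g'\theta}{\sqrt N},\qquad \iota'v_0\simeq\frac1{\sigma\sqrt N},\qquad \sum_{j=0}^m(\iota'v_j)^2=O_p\Big(\frac1{N\sigma^2}\Big). \tag{18}
$$
It follows that $\hat\beta-\beta=-h'v_0/\iota'v_0\simeq\sigma g'\theta$.

Expanding $D^{-1}$ in (8) gives
$$
g'\theta=g'\zeta+\sum_{l\ge0}(r_0-\rho)^l\,z_l,\qquad z_l=g'(T\bar T)^{1/2}(T-\rho)^{-l-1}\psi .
$$
Given $\tilde X$, the sum $g'\zeta+z_0$ is $N(0,g'\upsilon(T)g)$, and $z_l$ has variance at most $\Delta^{-2l}g'\upsilon(T)g$. Hence $\sum_{l\ge1}(\Delta/2)^l|z_l|=O_p(\tau)$. Since $r_0-\rho=o_p(\Delta)$, the terms with $l\ge1$ sum to $o_p(\tau)$. This proves the normal limit.

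*Step 4. The estimated variance.* Let $\pi=\sum_{j\ge1}(h'v_j)Yv_j/(r_j-r_0)$. Then
$$
|(P_Z-r_0)\pi|^2=\sum_{j\ge1}\Big(1+\frac{r_j\bar r_j}{(r_j-r_0)^2}\Big)(h'v_j)^2\simeq\sum_{j\ge1}\upsilon(r_j)(h'v_j)^2 .
$$
Put $f=U'Yv_0=-(T\bar T)^{1/2}D^{-1}\psi/\sqrt{s+\xi'D^{-1}\xi}$. As $\pi$ is orthogonal to $Yv_0$, we can write $\pi=Uw-(w'f)Yv_0$. Multiplying by $U'(P_Z-r_0)$ gives $Dw=g-(h'v_0)f$.

We have $|f|\le1$ and $(h'v_0)^2\upsilon(t_1)=o_p(\tau^2)$. So
$$
|(P_Z-r_0)Uw|^2=w'(D^2+T\bar T)w\simeq\tau^2 .
$$
The other part of $(P_Z-r_0)\pi$ has squared length
$$
r_0\bar r_0(w'f)^2\le r_0\bar r_0\,(w'T\bar Tw)\,\psi'D^{-2}\psi/s=O_p(\tau^2\varsigma^2/\Delta^2)=o_p(\tau^2).
$$
Hence $\sum_{j\ge1}\upsilon(r_j)(h'v_j)^2\simeq\tau^2$.

*Step 5. The confidence set.* Define a seminorm by $|x|_*^2=(\iota'v_0)^{-2}\sum_{j\ge1}(x'v_j)^2/(\omega_j-c_\alpha)$. Inequality (5) reads
$$
|\beta_0-\hat\beta|\le\sqrt{c_\alpha}\ \big|h(\beta)+(\beta_0-\beta)\iota\big|_* .
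$$
By (16)–(18) and Step 4, $|h(\beta)|_*\simeq\sigma_N$ and $|\iota|_*\to_p0$. The quadratic inequality thus has a positive leading coefficient with probability tending to one. The triangle inequality and $c_\alpha\to z^2$ give the endpoints, and the power statement follows. ■

**Proof of Theorem 5.** Keep the notation of the previous proof. Use the coordinates $(u:X_1)$ of the given null sequence, which are a fixed linear transformation of $Y$. In these coordinates, $\Omega=I$, $h(\beta_0)=(0,b')'$ and $\iota=(1,-\varrho')'/\sigma$. Rotate the observations so that $P_Z$ selects the first $k$ rows.

Let $w=\Gamma\Lambda^{-2}b/\tau$. Then
$$
b'w=\tau,\qquad w'\Lambda^2\Gamma^{-1}w=1,\qquad |w|\to0,\qquad 1\le w'\Lambda w\le1+k^*/\lambda .
$$
For $t\in\{0,\pm\delta\}$, we give the first $k$ rows the mean $\Theta(tw:I_m)$ and all rows a covariance matrix $\Omega_t\simeq I$. The mean annihilates $(1,-tw')'$. So this is a Gaussian IV model, with
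$$
\beta_t-\beta_0=\frac{t\sigma_N}{1+t\varrho'w}.
$$
This gives b. We choose $\Theta$ and $\Omega_t$ in one of two ways, depending on $\epsilon_N=\sqrt{mk^*}/\lambda\to0$.

*Case $k^*/\lambda\le\sqrt{\epsilon_N}$.* Take the original first stage as $\Theta$, and take $\Omega_t=I$. This is a normal location family with information $w'\Lambda w\to1$.

*Case $k^*/\lambda>\sqrt{\epsilon_N}$.* Now $k^*/m\to\infty$. Since $k^*=k+k^2/(N-k)$, Assumption 2(i) implies $k/m\to\infty$. Following the random effects approach of Chamberlain and Imbens (2004), draw the rows of $\Theta$ independently from $N(0,\Lambda/k)$. Put
$$
\Omega_t=\begin{pmatrix}1-t^2w'\Lambda w/N&-tq'\\-tq&I_m\end{pmatrix},\qquad q=\frac k{N-k}\Gamma^{-1}\Lambda w .
$$
After integrating out $\Theta$, the first $k$ rows and the last $N-k$ rows form two independent centered normal samples. Standardize each by its covariance matrix at $t=0$. Each covariance matrix then changes with $t$ only in its first row and column.

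The off-diagonal changes are $tq_1$ and $-tq$, where $q_1=(I+\Lambda/k)^{-1/2}(\Lambda w/k-q)$. They satisfy
$$
k|q_1|^2+(N-k)|q|^2=w'\Lambda^2\Gamma^{-2}\Big(\Lambda+k+\frac{k^2}{N-k}\Big)w=1 .
$$
The squared changes of the first diagonal entries, weighted by the two sample sizes, sum to
$$
t^4(w'\Lambda w)^2/k^*\le t^4(1+k^*/\lambda)^2/k^*\to0 .
$$
Both sample sizes diverge, so $\Omega_t\simeq I$. Both perturbations have rank at most two.

*The power bound.* In either case, a second order expansion of the normal density shows that the log likelihood ratio is $t\,\Xi_N-t^2/2+o_p(1)$ under $t=0$, with $\Xi_N\to_dN(0,1)$. The likelihood ratios are uniformly integrable because their limits have mean one. Hence
$$
\tfrac12(E_\delta+E_{-\delta})\phi_N=E_0\big[\phi_N\,e^{-\delta^2/2}\cosh(\delta\,\Xi_N)\big]+o(1).
$$
The law at $t=0$ is a mixture of null laws, so $E_0\phi_N\le\alpha+o(1)$. By the Neyman-Pearson lemma, the display is at most $\mathcal P(\delta)+o(1)$.

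*Selecting $\Theta$.* In the second case, $\Lambda^*=\Theta'\Theta$ satisfies $\|\Lambda^{-1/2}\Lambda^*\Lambda^{-1/2}-I\|=O_p(\sqrt{m/k})$. Also
$$
\frac mk\Big(1+\frac{k^*}\lambda\Big)=\frac mk+\epsilon_N\sqrt{\frac mk+\frac m{N-k}}\to0 .
$$
So (14) holds with $\Lambda^*$ in place of $G$, uniformly on a set of $\Theta$ whose probability tends to one. Some $\Theta$ in that set has average power at most $\mathcal P(\delta)+o(1)$. Fix it. This gives c. In the first case $\Lambda^*=\Lambda$.

*Verification of a.* Write $\mathcal M=EY$. In any Gaussian IV model with $C>0$, the concentration eigenvalues are the nonzero eigenvalues of $\Omega^{-1}\mathcal M'\mathcal M$. In addition,
$$
1+|\varrho|^2=\sigma_{\varepsilon\varepsilon}\,\iota'\Omega^{-1}\iota,\qquad
\frac{\sigma_N^2}{\sigma_{\varepsilon\varepsilon}}=\min\{x'(\mathcal M'\mathcal M+k^*\Omega)x:\ \mathcal M'\mathcal Mx=h(\beta)\}.
$$
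These statements are immediate in the model's own standardized coordinates, and they are invariant under linear changes of coordinates.

In our alternatives, $w\to0$, $\Omega_t\simeq I$ and $\Lambda^*\simeq\Lambda$. So $\sigma_{\varepsilon\varepsilon}$, $1+|\varrho|^2$ and the concentration eigenvalues change by factors $1+o(1)$.

The feasible $x$ are $(0,b_t'\Lambda^{*-1})'$ plus multiples of $(1,-tw')'$, where $b_t=b-(\beta_t-\beta_0)\varrho/\sigma$. The minimum is therefore equivalent to
$$
b_t'\Lambda^{*-1}(\Lambda^*+k^*)\Lambda^{*-1}b_t\simeq b_t'\Gamma\Lambda^{-2}b_t\simeq\tau^2 .
$$
The first equivalence uses (14). The second uses $|b_t-b|=O(\tau)$ and $\|\Gamma\Lambda^{-2}\|\to0$. ■

**Proof of Theorem 6.** Use the notation of the proof of Theorem 4. Put $h_j=h(\beta_0)'v_j$ and $L=\sum_{j\ge1}h_j^2/(r_j-r_0)$.

At $\beta_0=\beta$, Step 4 of that proof gives $L=\pi'(P_Z-r_0)\pi=w'Dw$, with $Dw=g-h_0f$. The term $h_0f$ changes $\sqrt L$ by $O_p(\tau/\sqrt{N\Delta})$. By (18), so does a shift of $\beta_0$ by $O(\sigma_N)$. Both changes are negligible, by (16) and
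$$
g'\upsilon(T)g\le\Delta\,\upsilon(t_1)\,g'(T-\rho)^{-1}g .
$$
Thus $L\simeq g'(T-\rho)^{-1}g\simeq b'\Lambda^{-1}b/\bar\rho$ and $h_0^2/L=o_p(\Delta)$.

In (3), fixing the coefficient of $v_0$ at one shows that $\ell\le h_0^2/L$. The first order condition is $h_0^2=\ell\sum_{j\ge1}h_j^2/(r_j-r_0-\ell)$, so $\ell\simeq h_0^2/L$. Since $h_0=(\beta_0-\hat\beta)\iota'v_0$,
$$
\mathrm{LR}=\frac{(N-k)\ell}{\bar r_0(\bar r_0-\ell)}\simeq\frac{N\ell}{\bar\rho}\simeq\frac{(\hat\beta-\beta_0)^2}{\sigma_0^2}.
$$
In particular, $\mathrm{LR}=O_p(1+k^*/\lambda)=o_p(\lambda)$.

Next, $0\le r_1-t_1\le\xi_1^2/s=O_p(t_1\bar t_1/(N\Delta))$. By (16), this is both $o_p(\Delta)$ and $o_p(\bar t_1)$. So (15) gives $\mu_1-k=N(r_1-\rho)/\bar r_1\simeq\lambda$. The conditioning statistic is therefore
$$
\hat s=\mu_1-\mathrm{LR}=k+\lambda(1+o_p(1)).
$$

Moreira's critical value is the $x$ that solves
$$
\Pr\big[\chi^2(1)>x\big(1-\chi^2(d)/(x+\hat s)\big)\big]=\alpha,
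$$
with independent $\chi^2$ variables and $\hat s$ held fixed. Take $x=x_0(1+k/\lambda)$ for a constant $x_0>0$. Then $x=o(\lambda)$ and $\chi^2(d)=k+o_p(\lambda)$, so the threshold inside the probability tends to $x_0$. The probability decreases in $x$, which proves the claim. ■

**Proof of Theorem 7.** First consider a normal law whose mean $\mathcal M=EY$ has columns in the span of $Z$ and a kernel of dimension at least two. For every $\beta_0$, this kernel contains a unit vector $v$ with $h(\beta_0)'v=0$.

Choose unit vectors $v_l\to v$ with $h(\beta_0)'v_l=0$ and $\iota'v_l\ne0$. The means $\mathcal M(I-v_lv_l')$ satisfy $\beta=\beta_0$ and tend to $\mathcal M$. So under $\mathcal M$ every $\beta_0$ is covered with probability at least $1-\alpha$. By the reverse Fatou lemma, the event $\mathcal B$ that infinitely many integers are covered has probability at least $1-\alpha$.

Use the coordinates of the proof of Theorem 5. If $k$ is fixed, let $P_1$ be the given law, and let $P_0$ set the mean of the first column of $X_1$ to zero. The Kullback-Leibler divergence is $\mathrm{KL}(P_0,P_1)=\lambda/2=O(1)$.

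If $k\to\infty$, let $P_1$ be the mixture in which the rows of $\Theta$ are independent $N(0,\Lambda/k)$. Let $P_0$ differ only in that the first column of $X_1$ is $N(0,(1+\lambda/N)I_N)$. For variances $x_1,x_2\ge1$, the divergence between centered normal laws is at most $(x_1-x_2)^2/2$. Hence
$$
\mathrm{KL}(P_0,P_1)\le\frac k2\Big(\frac\lambda k-\frac\lambda N\Big)^2+\frac{N-k}2\Big(\frac\lambda N\Big)^2=\frac{\lambda^2}{2k^*}=O(1).
$$

In both cases $P_0(\mathcal B)\ge1-\alpha$. The data processing inequality gives
$$
P_0(\mathcal B)\log\big(1/P_1(\mathcal B)\big)\le\mathrm{KL}(P_0,P_1)+\log2,
$$
so $P_1(\mathcal B)$ stays away from zero. When $k\to\infty$, we have $\Theta'\Theta\simeq\Lambda$ uniformly on a set whose probability tends to one. Some $\Theta$ in that set gives $\mathcal B$ probability at least $P_1(\mathcal B)-o(1)$. ■

**Proof of Theorem 8.** Change coordinates so that $\Omega=I$. Put $\hat\Omega=Y'M_ZY/\nu$ and $\mathcal R=(\hat\Omega+Y'P_ZY)^{-1}$. The eigenvalues of $\mathcal R\hat\Omega$ are $x_j=\bar r_j/(\bar r_j+\nu r_j)$.

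Let $\pi_N$ be the probability measure on $[0,1]$ that puts mass proportional to $(h'v_j)^2/(\bar r_j+\nu r_j)$ at $x_j$. Its $l$th moment is $h'(\mathcal R\hat\Omega)^l\mathcal Rh/h'\mathcal Rh$.

Couple the data with a Gaussian model that has the same parameters, so that the two versions of $(Z'Z)^{-1/2}Z'Y$ differ by $o_p(1)$. Both versions of $\hat\Omega$ tend to $I$, so the Gaussian version of $\mathcal R$ equals $\mathcal R^{1/2}(I+o_p(1))\mathcal R^{1/2}$. The two versions of each $x_j$, and of each moment of $\pi_N$, thus differ by $o_p(1)$. By compactness, every subsequence has a further subsequence on which both versions of $(x_0,x_1,\pi_N)$ have the same limit law. Under $H_0$ we also have $\nu r_0=O_p(1)$.

Put $\omega_0=0$. By (5), the test rejects exactly when $r_1>r_+$, $\omega_1>c_\alpha$ and
$$
\int F_N\,d\pi_N>0,\qquad F_N(x_j)=\frac{\bar r_j+\nu r_j}{c_\alpha-\omega_j}.
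$$

Consider a convergent sequence of realizations, with $\nu r_j\to\mu_j^\infty$, $\mu_0^\infty<\infty$ and $\pi_N\to\pi$. Then $\nu\kappa\to\kappa_\infty$, the larger solution of $(\kappa_\infty-d_+)(\kappa_\infty-\mu_0^\infty)=2\mu_0^\infty$. Also $\nu r_+\to\mu_+=(\sqrt{\kappa_\infty}+z)^2$.

If $\mu_1^\infty\ge\mu_+$, the values of $F_N$ converge to those of a function $F$ given as follows.

- At the smallest root, $F=(1+\mu_0^\infty)/z^2$.
- At a finite limit $\mu\ge\mu_+$, $F=-(1+\mu)/(\omega-z^2)$. Here $\omega=(\mu-\mu_0^\infty)(1-\kappa_\infty/t)$, and $t$ is the larger solution of $\mu=t+z^2t/(t-\kappa_\infty)$. Since $t>\kappa_\infty\ge\mu_0^\infty$, we have $\omega>z^2$.
- At $\mu=\infty$, $F=-1$, which is the limit of the preceding expression.

So rejection infinitely often implies $\mu_1^\infty\ge\mu_+$ and $\int F\,d\pi\ge0$. The second inequality forces $\pi$ to have positive mass at the smallest root.

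Now take $\alpha'\in(\alpha,0.12)$. Lowering $z$ strictly lowers $\mu_+$. It strictly raises $F$ at the smallest root and does not lower $F$ elsewhere. Both inequalities thus become strict. The level $\alpha'$ test therefore rejects eventually along every sequence with this limit.

By almost sure representation and Fatou's lemma, the upper limit of the rejection probability at level $\alpha$ is at most the lower limit of the Gaussian rejection probability at level $\alpha'$. For large $N$, the level $\alpha'$ satisfies the condition of Theorem 3, so the latter is at most $\alpha'$. Let $\alpha'\downarrow\alpha$. ■

## References

Anderson, T.W., N. Kunitomo and Y. Matsushita (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. *Journal of Econometrics* 157, 191–204.

Anderson, T.W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

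Andrews, D.W.K., M.J. Moreira and J.H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74, 715–752.

Ayyar, S., Y. Matsushita and T. Otsu (2022). Conditional likelihood ratio test with many weak instruments. Working paper.

Banerjee, S.K. (1961). On confidence interval for two-means problem based on separate estimates of variances and tabulated values of t-table. *Sankhyā A* 23, 359–378.

Bekker, P.A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 657–681.

Bekker, P.A. and F. Kleibergen (2003). Finite-sample instrumental variables inference using an asymptotically pivotal statistic. *Econometric Theory* 19, 744–753.

Chamberlain, G. and G. Imbens (2004). Random effects estimators with many instrumental variables. *Econometrica* 72, 295–306.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* 25, 793–805.

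Davidson, K.R. and S.J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. *International Economic Review* 42, 815–843.

Dufour, J.-M. and M. Taamouti (2005). Projection-based statistical inference in linear structural models with possibly weak instruments. *Econometrica* 73, 1351–1365.

Forrester, P.J. and E.M. Rains (2005). Interpretations of some parameter dependent generalizations of classical matrix ensembles. *Probability Theory and Related Fields* 131, 1–61.

Gleser, L.J. and J.T. Hwang (1987). The nonexistence of 100(1−α)% confidence sets of finite expected diameter in errors-in-variables and related models. *Annals of Statistics* 15, 1351–1362.

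Guggenberger, P., F. Kleibergen and S. Mavroeidis (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quantitative Economics* 10, 487–526.

Guggenberger, P., F. Kleibergen, S. Mavroeidis and L. Chen (2012). On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80, 2649–2666.

Hansen, C., J. Hausman and W. Newey (2008). Estimation with many instrumental variables. *Journal of Business and Economic Statistics* 26, 398–422.

Hoekstra, J. and F. Windmeijer (2026). Best feasible conditional critical values for a more powerful subvector Anderson-Rubin test. arXiv:2601.17843.

Kleibergen, F. (2015). Efficient size correct subset inference in linear instrumental variables regression. Working paper, University of Amsterdam.

Kleibergen, F. (2021). Efficient size correct subset inference in homoskedastic linear instrumental variables regression. *Journal of Econometrics* 221, 78–96.

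Kleibergen, F., L. Kong and Z. Zhan (2023). Identification robust testing of risk premia in finite samples. *Journal of Financial Econometrics* 21, 263–297.

Londschien, M. and P. Bühlmann (2024). Weak-instrument-robust subvector inference in instrumental variables regression: A subvector Lagrange multiplier test and properties of subvector Anderson-Rubin confidence sets. arXiv:2407.15256.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics* 48, 139–145.

Székely, G.J. and N.K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126, 184–202.

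Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Annals of Probability* 6, 523–531.
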